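# Minimax rates for discriminant analysis with singular errors in variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two samples with densities $f$ and $g$ on $\mathbb R^d$ are observed with additive noise, and the Bayes set $\{f\ge g\}$ has to be recovered. When $f-g$ is $\gamma$-Hölder with margin parameter $\alpha$, Loustau and Marteau (*Bernoulli* **21** (2015) 176–208) bound the excess risk by $n^{-\gamma(1+\alpha)/D}$. Their denominator is $D=2\gamma+d+\alpha\gamma$ without noise, and it increases by $2\sum_i\beta_i$ for errors with a bounded density and degrees of ill-posedness $\beta_i>1/2$. We ask whether the margin term and the noise term really add, and what happens for errors without a bounded density.

In general the two terms overlap, by an amount which depends on the singularities of the noise. For independent errors of Gamma type, we find the exact minimax rate, logarithmic factor included. It is not a function of $\sum_i\beta_i$, and the margin can halve the price of the noise. For errors uniform on a sphere and compactly supported $f-g$, the margin can cancel this price entirely. For a suitable fractal noise, the price is paid in full.

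## 1. Introduction

Consider two independent i.i.d. samples $X^{(1)}_1,\dots,X^{(1)}_n$ and $X^{(2)}_1,\dots,X^{(2)}_m$, with Lebesgue densities $f$ and $g$ on $\mathbb R^d$. A classifier is a subset $G$ of $K=[-1,1]^d$, and its risk is
$$R_K(G)=\frac12\Big[\int_{K\setminus G}f+\int_G g\Big].$$
The best classifier is $G_K^\star=\{x\in K: f(x)\ge g(x)\}$. It has to be estimated from
$$Z_j^{(i)}=X_j^{(i)}+\varepsilon_j^{(i)},$$
where the errors are i.i.d., independent of the samples, and have a known law $\eta$. We write $N=n\wedge m$ and $\nu=f-g$.

Fast rates under a margin assumption go back to Mammen and Tsybakov [11]. For smooth regression functions, Audibert and Tsybakov [1] found rates $N^{-\gamma(1+\alpha)/D}$, with $D=2\gamma+d$ or $D=2\gamma+d+\alpha\gamma$ according to the assumption on the design. Errors in variables were introduced in this problem by Loustau and Marteau [10]; see [8, 9] for other losses and complexity assumptions. For $\gamma$-Hölder $\nu$, their deconvolution empirical risk minimizer attains
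$$D=2\gamma+d+\alpha\gamma+2\bar\beta,\qquad \bar\beta=\sum_{i=1}^d\beta_i, \tag{1.1}$$
when the characteristic function of the $i$th error coordinate decays like $|t|^{-\beta_i}$. They prove this without noise, and for errors with a bounded density and $\beta_i>1/2$. Their lower bound concerns another dominating measure, which depends on $n$. It therefore does not decide whether (1.1) is optimal for the Lebesgue measure.

Between their two cases lie the errors with a singular law, such as $\chi^2_1$ errors, Gamma errors with a small shape parameter, or errors which affect only some coordinates. Formula (1.1) suggests that each of them simply adds $2\bar\beta$ to the denominator. This paper examines whether that is so.

The answer comes from a particular feature of the model of [10]: only the difference $f-g$ is constrained. The two populations may share a sharp peak. It does not move $G_K^\star$, but it produces many uninformative observations. The margin assumption confines the difficult points to a small set, so a peak of mass $1/2$ can flood all of them. In the direct case this is the source of the term $\alpha\gamma$. Measurement errors attenuate the signal, but they also disperse the peak, and the second effect partly compensates for the first.

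For instance, let $d=1$, $\alpha\gamma\le1$, and let the errors be Gamma with shape $\beta$. We show that the minimax denominator is
$$D=2\gamma+1+2\beta+\alpha\gamma(1-\beta)_+ .$$
The change of regime occurs at $\beta=1$, and nothing happens at $\beta=1/2$. In dimension $d$, the last term becomes a piecewise linear function of $\alpha\gamma$ with up to $d$ positive slopes. We also exhibit one noise for which the compensation is complete and one for which there is none.

In density deconvolution, the classical price $2\beta$ is due to Fan [4], and nonstandard error laws are studied in [2]. There the density itself is smooth, so the mechanism above is absent. It is also excluded in [9], where $f$ and $g$ are uniformly bounded. A different effect of the spatial variation of the variance is described by Hall and Lahiri [5] for distribution functions. We borrow the hypercube and peeling arguments from [1], and the use of Cauchy weights with Plancherel's identity from [4, 10]. To our knowledge, the interaction between the margin and the singularities of the noise has not been studied.

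Section 2 states the assumptions and the lower bound. Section 3 gives the matching upper bound and treats the two extreme noises. The rates are compared in Section 4. Proofs are in Section 5, with two lemmas on the noise in the Appendix.

## 2. Lower bound

### 2.1. Model setting

We write $|E|$ for the Lebesgue measure of $E$ and $\mathcal F[\cdot]$ for the Fourier transform. The symbols $\lesssim$, $\gtrsim$ and $\simeq$ hide constants which do not depend on the sample sizes, the bandwidth or the pair $(f,g)$. The two losses are
$$d_\Delta(G,G')=|G\Delta G'|,\qquad d_{f,g}(G,G')=\int_{G\Delta G'}|\nu| .$$
The excess risk of $G$ is $\frac12 d_{f,g}(G,G_K^\star)$.

**Margin assumption.** For all $t>0$, $\ |\{x\in K:|\nu(x)|\le t\}|\le c_2t^\alpha$.

**Plug-in assumption.** $\nu\in\Sigma(\gamma,L)$. That is, $|\nu(y)-p_{\nu,x}(y)|\le L\|x-y\|^\gamma$ for all $x,y\in\mathbb R^d$, where $p_{\nu,x}$ is the Taylor polynomial at $x$ whose degree $\lfloor\gamma\rfloor$ is the largest integer less than $\gamma$.

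Let $\mathcal F_{\rm plug}$ be the set of pairs of probability densities satisfying both assumptions. The minimax risks are
$$\mathcal R_\square=\inf_{\hat G}\sup_{(f,g)\in\mathcal F_{\rm plug}}\mathbb E\,d_\square(\hat G,G_K^\star),\qquad d_\square\in\{d_\Delta,d_{f,g}\}.$$

**Noise assumption.** The coordinates of $\varepsilon$ are independent, with laws $\eta_i$. Each $\phi_i=\mathcal F[\eta_i]$ is continuously differentiable and satisfies $|\phi_i(t)|\simeq(1+|t|)^{-\beta_i}$ for some $\beta_i\ge0$. Each coordinate is of one of two types.

- **(B)** $\eta_i$ has a bounded density and $|\phi_i'(t)|\lesssim(1+|t|)^{-\beta_i}$. We set $\theta_i=0$.
- **(S)** $\beta_i<1$ and $|\phi_i'(t)|\lesssim(1+|t|)^{-\beta_i-1}$. We set $\theta_i=1-\beta_i$.

Type (B) is the assumption of [10], with differentiability required on the whole line. Type (S) uses the derivative condition of [4]. It contains the Gamma laws of shape $\beta_i<1$ and the symmetric laws with $\phi_i(t)=(1+t^2)^{-\beta_i/2}$, $\beta_i<1$. With $\beta_i=0$, it contains exact measurements and the laws $(1-p)\delta_0+p\mathcal N(0,1)$, $p<1$. The number $\theta_i$ is the order of the singularity of $\eta_i$ at the origin (Lemma A.1).

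Lower bounds need a restriction on $(\alpha,\gamma)$. If $\nu$ changes sign in $K$, integration along parallel segments gives $|\{x\in K:|\nu|\le t\}|\ge c(\nu)\,t^{1/(\gamma\wedge1)}$ for small $t$. So the problem is degenerate unless $\alpha(\gamma\wedge1)\le1$; see also [1].

**Range assumption.** $\alpha(\gamma\wedge1)\le1$, and one of the following holds.

- **(R1)** $\alpha\gamma\le d$.
- **(R2)** $\alpha=\sum_{i=1}^d1/p_i$ for positive integers $p_i<\gamma$, which are all even if $d\ge2$.

Under (R2), $\alpha\gamma>d$. The usual value $\alpha=1$ is covered for every $\gamma$ if $d$ is even or $d=1$, and for every $\gamma\notin(d,d+1]$ otherwise.

### 2.2. Lower bound for the Plug-in assumption

Order the coordinates so that $\theta_1\ge\dots\ge\theta_d$, and put
$$a=\min(\alpha\gamma,d),\qquad u_i=\min\{1,(a-i+1)_+\},\qquad \Theta=\sum_{i=1}^du_i\theta_i .$$
Thus the amount $a$ is distributed among the coordinates, at most one unit each, starting with the most singular one.

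Ties produce a logarithm. If $a>0$, let $\theta_*=\theta_{\lceil a\rceil}$, $d_+=\#\{i:\theta_i>\theta_*\}$ and $d_0=\#\{i:\theta_i=\theta_*\}$. Set
$$\ell=(d_0-1)\theta_*\quad\text{if }0<a<d_++d_0\text{ and }\theta_*<1,\qquad \ell=0\quad\text{otherwise}.$$
Finally, define
$$D=2\gamma+d+2\bar\beta+\Theta,\qquad \lambda_N=\Big(\frac{(\log N)^\ell}{N}\Big)^{1/D}. \tag{2.1}$$

**Theorem 1.** *Suppose that the Noise and Range assumptions hold, and that $c_2$ exceeds a constant depending on $\alpha,\gamma,L,d$ and $\eta$. Then, for $N$ large enough,*
$$\mathcal R_\Delta\gtrsim\lambda_N^{\gamma\alpha},\qquad \mathcal R_{f,g}\gtrsim\lambda_N^{\gamma(1+\alpha)} .$$

In the proof, the difficult points lie in a box with sides $\lambda_N^{u_i}$. When $\ell>0$, a single box is not least favourable, and we use a part of a hyperbolic cross.

## 3. Upper bounds

### 3.1. Estimation of $G_K^\star$

**Kernel assumption.** $\mathcal K$ is a real, even Schwartz function. Its Fourier transform equals $1$ on $[-\frac12,\frac12]^d$ and vanishes outside $[-1,1]^d$.

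Let $\mathcal K_\lambda=\lambda^{-d}\mathcal K(\cdot/\lambda)$ and $k_\lambda=\mathcal F^{-1}\big[\mathcal F[\mathcal K_\lambda]/\mathcal F[\eta]\big]$, so that $k_\lambda*\eta=\mathcal K_\lambda$. For a bounded function $k$, define
$$\hat\nu_k(x)=\frac1n\sum_{j=1}^nk(x-Z_j^{(1)})-\frac1m\sum_{j=1}^mk(x-Z_j^{(2)}),\qquad \hat G_k=\{x\in K:\hat\nu_k(x)\ge0\}.$$
The set $\hat G_{k_\lambda}$ minimizes the deconvolution empirical risk of [10] over all measurable subsets of $K$.

### 3.2. Upper bound

Let $\eta_\lambda$ be the density of $\varepsilon+\lambda U$, where $U$ is uniform on $[-\frac12,\frac12]^d$ and independent of $\varepsilon$. Define
$$H(\lambda)=\sup_{|E|=\lambda^{\alpha\gamma}}\frac1{|E|}\int_E\eta_\lambda .$$
This is the largest average density that the smoothed noise can put on a set of the size allowed by the margin.

**Theorem 2.** *Let $\eta$ be any probability measure with $|\mathcal F[\eta](t)|\gtrsim(1+\|t\|)^{-\bar\beta}$ for some $\bar\beta\ge0$. Let $\alpha\ge0$, $\gamma>0$, and let $\lambda\in(0,1]$ satisfy*
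$$H(\lambda)\lesssim N\lambda^{2\gamma+d+2\bar\beta}.$$
*Then, uniformly over $\mathcal F_{\rm plug}$,*
$$\mathbb E\,d_\Delta(\hat G_{k_\lambda},G_K^\star)\lesssim\lambda^{\gamma\alpha},\qquad \mathbb E\,d_{f,g}(\hat G_{k_\lambda},G_K^\star)\lesssim\lambda^{\gamma(1+\alpha)} .$$

We always have $H(\lambda)\le\lambda^{-a}$. Hence the rate given by (1.1) can be attained for every such noise, with no density and no condition $\beta_i>1/2$. The next result shows that it is usually not optimal.

**Corollary 1.** *Under the Noise assumption, Theorem 2 applies with $\lambda=\lambda_N$, for all $\alpha\ge0$, $\gamma>0$ and large $N$. Under the assumptions of Theorem 1,*
$$\mathcal R_\Delta\simeq\Big(\frac{(\log N)^\ell}N\Big)^{\gamma\alpha/D},\qquad \mathcal R_{f,g}\simeq\Big(\frac{(\log N)^\ell}N\Big)^{\gamma(1+\alpha)/D}.$$

Without noise, the denominator is $D_0=2\gamma+d+a$. The price of the noise is therefore
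$$D-D_0=\sum_{i\text{ of type (S)}}(2-u_i)\beta_i+\sum_{i\text{ of type (B)}}(2\beta_i-u_i).$$
Each unit of $\alpha\gamma$ spent on a singular coordinate halves its price. The denominator $D$ equals (1.1) exactly when at least $\alpha\gamma$ of the $\beta_i$ vanish. If all the coordinates are of type (B), then $D=2\gamma+d+2\bar\beta$, as the strong density case of [1] would lead one to expect. Fast rates are obtained when $2\alpha\gamma>d+2\bar\beta+\Theta$.

As an example, take $d=2$ and $\alpha=\gamma=1$. With two $\chi_1^2$ errors, the minimax excess risk is of order $(\sqrt{\log N}/N)^{4/13}$. With one exact coordinate and one exponential error, it is of order $N^{-2/7}$. In both cases $\bar\beta=1$.

### 3.3. Two extreme noises

We now leave the Noise assumption, to see how large and how small the compensation can be. Let $\mathcal R^0_\square$ denote the minimax risks over the pairs of $\mathcal F_{\rm plug}$ such that $f=g$ outside $2K$. The proof of Theorem 1 uses only such pairs, so Corollary 1 also holds for $\mathcal R_\square^0$.

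**Theorem 3.** *Let $d\ge2$, and let $\varepsilon$ be uniform on the centred sphere of a fixed radius $R\ge2\sqrt d$. Put*
$$D_{\rm sph}=2\gamma+2d-1+a/d .$$
*Under the Range assumption, for $c_2$ and $N$ large enough,*
$$\mathcal R^0_\Delta\simeq N^{-\gamma\alpha/D_{\rm sph}},\qquad \mathcal R^0_{f,g}\simeq N^{-\gamma(1+\alpha)/D_{\rm sph}} .$$
*The upper bounds hold for all $\alpha\ge0$ and $\gamma>0$.*

The characteristic function of this noise is $O(\|t\|^{-(d-1)/2})$, and for $\alpha=0$ we find the classical price $d-1$. For $\alpha\gamma\ge d$, however, $D_{\rm sph}=D_0$. In the plane, with $\alpha=1$ and $\gamma\ge2$, the minimax excess risk is of order $N^{-\gamma/(\gamma+2)}$ whether or not every training point is moved by a distance $R$ in a random direction. The support condition deals with the zeros of $\mathcal F[\eta]$, as tail conditions do in [2].

At the other extreme, the two terms of (1.1) can add although no coordinate is observed exactly.

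**Theorem 4.** *Let $d=1$, $\alpha,\beta>0$ and $\alpha\gamma+\beta<1/2$. There is a law $\eta$ with $|\mathcal F[\eta](t)|\simeq(1+|t|)^{-\beta}$ and $|\mathcal F[\eta]'(t)|\lesssim(1+|t|)^{-\beta}$ such that, for $c_2$ large enough,*
$$\mathcal R_{f,g}=N^{-\gamma(1+\alpha)/(2\gamma+1+\alpha\gamma+2\beta)+o(1)} .$$

This law is a mixture of a Gamma law and a fractal measure. The fractal component is negligible at high frequencies, but it carries the common peak onto a set which the margin allows to be difficult.

## 4. Conclusion

When only $f-g$ is smooth, the price of measurement errors depends on the margin and on the singularities of the error law. Table 1 collects the results, each under the assumptions of the corresponding statement.

**Table 1.** Denominators in the excess risk $N^{-\gamma(1+\alpha)/D+o(1)}$, with $a=\min(\alpha\gamma,d)$.

| Noise | $D$ | Price $D-D_0$ |
|---|---|---|
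| None | $2\gamma+d+a$ | $0$ |
| Fractal mixture, $d=1$ | $2\gamma+1+2\beta+a$ | $2\beta$ |
| I.i.d. Gamma, $\beta<1$ | $2\gamma+d+2d\beta+a(1-\beta)$ | $(2d-a)\beta$ |
| Bounded density | $2\gamma+d+2\bar\beta$ | $2\bar\beta-a$ |
| Sphere | $2\gamma+2d-1+a/d$ | $(d-1)(1-a/d)$ |

The effect is due to the freedom of the common part of $f$ and $g$. If both densities are uniformly bounded, the variance of $\hat\nu_{k_\lambda}$ is $O(N^{-1}\lambda^{-d-2\bar\beta})$ everywhere, and the proof of Theorem 2 gives the denominator $2\gamma+d+2\bar\beta$. It would be useful to have a local choice of bandwidth which adapts to the common part, as well as to $\alpha$ and $\gamma$.

Some cases are not settled here. For $\alpha\gamma>d$, our upper bounds hold without restriction, but we have matched them only under (R2). The Noise assumption also leaves out unbounded densities with $\beta_i=1$.

## 5. Proofs

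The constants $c,C>0$ may change from line to line. We write $\Lambda=\log(1/\lambda)$, and $\pi_r$ is the centred Cauchy density with scale $r$.

### 5.1. Proof of Theorem 1

We first prove a lower bound valid for any noise, in terms of a set of sites $J$ and a common part $q$. We then choose $J$ and $q$.

#### 5.1.1. Construction of the hypotheses

Fix an integer $M\ge1$ with $2M\ge1+\max_i\beta_i$, and let $h=1/(2M+2)$. (For Theorems 3 and 4, take $M=1$.) Let $\varphi$ be a nonincreasing function of $\|x\|$, equal to $1+1/(2M)$ on the ball $B=\{\|x\|\le h/10\}$ and to $0$ for $\|x\|\ge h/3$. We take it smooth away from the sphere $\|x\|=h/5$. Near this sphere, we take it equal to $1-\operatorname{sign}(y)|y|^{\gamma\wedge1}$, where $y=\|x\|-h/5$. Set
$$\psi=\sum_{l\in\{-M,\dots,M\}^d}e_{l_1}\cdots e_{l_d}\,\varphi(\cdot-hl),\qquad e_j=(-1)^j\binom{2M}{M+j}\Big/\binom{2M}{M}.$$
Then
$$\mathcal F[\psi](t)=C\,\mathcal F[\varphi](t)\prod_{i=1}^d\sin^{2M}(ht_i/2). \tag{5.1}$$
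In particular $\int\psi=0$. The translates have disjoint supports in $(-\frac12,\frac12)^d$. Since $|e_j|\le M/(M+1)$ for $j\ne0$, the terms with $l\neq0$ are bounded by $1-h$. Hence $\psi\in\Sigma(\gamma,C)$ and $|\psi|\le3/2$. As $\alpha\le1/(\gamma\wedge1)$, we also have
$$|\{|1-\psi|\le s\}|\le Cs^\alpha,\qquad 0<s<h. \tag{5.2}$$
Write $\psi_x=\psi((\cdot-x)/\lambda)$.

Call a nonempty set $J\subset\lambda\mathbb Z^d\cap[-\frac12,\frac12]^d$ *thin* if
$$|J+[-\rho,\rho]^d|\le C_0\rho^a,\qquad \lambda\le\rho\le1. \tag{5.3}$$

**Lemma 5.1.** *Let $\eta$ be any law and suppose that the Range assumption holds. Let $J$ be thin, with $J=\{0\}$ in case (R2). Suppose that a probability density $q$ satisfies*
$$\max_{x\in J}\int\frac{(\psi_x*\eta)^2}{q*\eta}\lesssim\frac1{N\lambda^{2\gamma}} . \tag{5.4}$$
*Put $v=\lambda^d\#J$ in case (R1) and $v=\lambda^{\alpha\gamma}$ in case (R2). If $\lambda$ is small and $c_2$ exceeds a constant depending only on $\alpha,\gamma,L,d,M,C_0$, then $\mathcal R^0_\Delta\gtrsim v$ and $\mathcal R^0_{f,g}\gtrsim\lambda^\gamma v$.*

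The proof runs to the end of Section 5.1.3. Fix smooth functions $\chi$ and $\tilde\chi$ supported in $2K$, with $\chi=1$ on $K$, $\tilde\chi=0$ on $K$ and $\int\tilde\chi=1$. For a function $b$, put $b^\circ=\chi b-\tilde\chi\int\chi b$. This function has integral zero and equals $b$ on $K$.

*Case (R1).* Let $d_J$ be the distance to $J$ in the maximum norm. For each $j\ge0$ with $\rho_j=2^j\lambda\le1$, mollify an indicator function to get $\chi_j$ with values in $[0,1]$ such that

- $\chi_j=1$ on $\{2\rho_j\le d_J\le4\rho_j\}$;
- $\chi_j=0$ outside $\{\rho_j<d_J<5\rho_j\}$;
- the derivatives of order $r$ of $\chi_j$ are $O(\rho_j^{-r})$.

Let $b=\lambda^\gamma+\sum_j\rho_j^\gamma\chi_j$. Then
$$b=\lambda^\gamma\ \text{ on }\{d_J\le\lambda\},\qquad b\ge\max(\lambda,d_J/4)^\gamma\ \text{ on }K. \tag{5.5}$$
For a small constant $\kappa>0$, define
$$\nu_\omega=\kappa\Big(b^\circ-\lambda^\gamma\sum_{x\in J}\omega_x\psi_x\Big),\qquad\omega\in\{0,1\}^J .$$

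*Case (R2).* Let $P(x)=\sum_ix_i^{p_i}$, and define $\nu_\omega=\kappa(P^\circ+\omega\lambda^\gamma\psi_0)$ for $\omega=\pm1$.

In both cases, let $g_0=\frac12q+\frac12|2K|^{-1}\mathbf 1_{2K}$. We use the pairs $(g_0+\nu_\omega,g_0)$ if $n\le m$, and the pairs $(g_0,g_0-\nu_\omega)$ otherwise. Only a sample of size $N$ then depends on $\omega$.

#### 5.1.2. Main assumptions check

The functions $\rho_j^\gamma\chi_j$ and $\lambda^\gamma\psi_x$ have uniformly bounded $\gamma$-Hölder norms, and each point lies in a bounded number of their supports. So the Hölder norm of $\nu_\omega$ is $O(\kappa)$. Fix $\kappa$ such that $\nu_\omega\in\Sigma(\gamma,L)$ and $|\nu_\omega|\le\frac12|2K|^{-1}$. Since $\nu_\omega$ is supported in $2K$ and has integral zero, $g_0\pm\nu_\omega$ are probability densities bounded below by $q/2$.

We check the margin in case (R1), where $a=\alpha\gamma$. Write $t=\kappa\lambda^\gamma s$. If $s<h$, then (5.5), (5.2) and (5.3) give
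$$|\{x\in K:|\nu_\omega|\le t\}|\le C\lambda^d\#J\,s^\alpha\le C\lambda^{\alpha\gamma}s^\alpha\le Ct^\alpha .$$
If $s\ge h$, then by (5.5) this set is contained in $\{d_J\le\rho\}$ with $\rho=C\lambda s^{1/\gamma}\ge\lambda$. Its measure is at most $C\rho^{\alpha\gamma}\le Ct^\alpha$, by (5.3) if $\rho\le1$ and trivially otherwise.

In case (R2), scaling gives $|\{|P|\le t\}|=ct^\alpha$. Here $\gamma>1$, so $\alpha\le1$, and subadditivity of $t^\alpha$ gives $|\{|P-y|\le t\}|\le Ct^\alpha$ uniformly in $y\in\mathbb R$. On $\lambda B$, the function $\nu_\omega/\kappa$ differs from $P$ by a constant. On $K\setminus\lambda B$ we have $|P|\ge c\lambda^{\max p_i}\ge3\lambda^\gamma$ for small $\lambda$, hence $|\nu_\omega|\ge\kappa|P|/2$. The Margin assumption follows.

#### 5.1.3. Reduction to tests

Let $\omega$ and $\omega'$ differ only at the site $x$. By (5.4), the $\chi^2$ divergence between the corresponding laws of one observation is at most $C/N$. Every test between the two hypotheses therefore has a sum of error probabilities of at least $\frac12e^{-C}$; see [12, Chapter 2].

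Let $A_x=x+\lambda B$ in case (R1), and $A_0=\{|P|\le\lambda^\gamma/2\}\subset\lambda B$ in case (R2). On $A_x$, the functions $\nu_\omega$ and $\nu_{\omega'}$ have opposite signs and moduli at least $c\lambda^\gamma$. Thus, for any estimator $\hat G$ and any $y\in A_x$,
$$\mathbb P_\omega(y\in\hat G\Delta G^\star_{K,\omega})+\mathbb P_{\omega'}(y\in\hat G\Delta G^\star_{K,\omega'})\ge c .$$
The sets $A_x$ are disjoint and have total measure at least $cv$. Integrating in $y$, summing over $x$ and averaging over $\omega$ proves Lemma 5.1. $\square$

#### 5.1.4. Choice of the sites and of the common part

Suppose now that the Noise assumption holds. Put $s_i=\lambda$ for type (S) and $s_i=1$ for type (B). We claim that
$$\int(\psi_0*\eta)^2(z)\prod_{i=1}^d(1+z_i^2/s_i^2)\,dz\lesssim\lambda^{d+2\bar\beta}. \tag{5.6}$$
By (5.1), the Fourier transform of $\psi_0*\eta$ is $C\lambda^d\mathcal F[\varphi](\lambda t)\prod_iW_i(t_i)$, where $W_i(t)=\sin^{2M}(h\lambda t/2)\phi_i(t)$. The bound $|\sin y|\le1\wedge|y|$, the inequality $2M\ge\beta_i+1$ and the Noise assumption give
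$$\|W_i\|_\infty\lesssim\lambda^{\beta_i},\qquad\|W_i'\|_\infty\lesssim s_i\lambda^{\beta_i}.$$
Differentiating $\mathcal F[\varphi](\lambda t)$ in $t_i$ produces a factor $\lambda\le s_i$, and all the derivatives of $\mathcal F[\varphi]$ are square integrable. Expanding the product in (5.6) and applying Plancherel's identity to each term proves the claim.

Let $r=(r_1,\dots,r_d)\in[\lambda,1]^d$. Lemma A.2 provides a product density $q$ and a set $J(r)=\prod_iJ_i(r_i)$, contained in a centred box with sides $r_i$, such that $\lambda^d\#J(r)\gtrsim\prod_ir_i$. By (A.1) and (5.6),
$$\int\frac{(\psi_x*\eta)^2}{q*\eta}\lesssim\lambda^{d+2\bar\beta}\prod_{i=1}^dr_i^{\theta_i},\qquad x\in J(r). \tag{5.7}$$
If $r_i=\lambda^{w_i}$ and $\rho=\lambda^s$ with $s\in[0,1]$, then
$$|J(r)+[-\rho,\rho]^d|\lesssim\lambda^{\sum_i\min(w_i,s)} . \tag{5.8}$$

*The case $\ell=0$.* Take $w_i=u_i$ and $J=J(r)$. Since $\min(u_i,s)\ge u_is$ and $\sum_iu_i=a$, (5.8) shows that $J$ is thin. Moreover $\lambda^d\#J\gtrsim\lambda^a$ and $\prod_ir_i^{\theta_i}=\lambda^\Theta$. In case (R2) we have $\ell=0$ and $u_i=1$ for all $i$, so that $J=\{0\}$.

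*The case $\ell>0$.* Here $0<\theta_*<1$ and $w=(a-d_+)/d_0\in(0,1)$. Take $r_i=\lambda$ if $\theta_i>\theta_*$, and $r_i=1$ if $\theta_i<\theta_*$. Let $I$ be the set of the remaining $d_0$ coordinates. Fix $\delta>0$ with $[w-d_0\delta,w+d_0\delta]\subset[\delta,1-\delta]$.

Let $A$ be the constant of Lemma A.2, chosen common to all the coordinates. Let $d_0-1$ of the sides indexed by $I$ range over the powers of $1/(2A)$ in $[\lambda^{w+\delta},\lambda^{w-\delta}]$. The last one is determined by
$$\prod_{i\in I}r_i=\lambda^{a-d_+}\Lambda^{1-d_0}.$$
This gives $\simeq\Lambda^{d_0-1}$ vectors $r$. For small $\lambda$, all of them satisfy $w_i\in[\delta,1-\delta]$ for $i\in I$, and $\sum_iw_i\ge a$. By Lemma A.2, the sets $J(r)$ are disjoint and *the same density $q$ serves for all of them*. Their union $J$ satisfies $\lambda^d\#J\gtrsim\lambda^a$, and each $r$ satisfies $\prod_ir_i^{\theta_i}=\lambda^\Theta\Lambda^{-\ell}$.

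To see that $J$ is thin, let $\rho=\lambda^s$ and consider the set $J+[-\rho,\rho]^d$.

- If $s\le\delta$, it lies in one box of measure $O(\rho^{d_++d_0})=O(\rho^a)$.
- If $s\ge1-\delta$, summing (5.8) over $r$ bounds its measure by $C\rho^{d_+}\lambda^{a-d_+}\le C\rho^a$.
- Otherwise, $\min(w_i,s)\ge w_is+\delta^2$ for $i\in I$, and (5.8) gives the bound $C\Lambda^{d_0-1}\lambda^{\delta^2}\rho^a\le C\rho^a$.

In both cases, the right-hand side of (5.7) is $\lambda^{d+2\bar\beta+\Theta}\Lambda^{-\ell}$. For $\lambda=\lambda_N$ this is of order $(N\lambda^{2\gamma})^{-1}$. Lemma 5.1 applies with $v\gtrsim\lambda^{\alpha\gamma}$, and Theorem 1 follows. $\square$

### 5.2. Proof of Theorem 2

#### 5.2.1. A first inequality

**Lemma 5.2.** *Let $t\in(0,1]$ and let $(f,g)$ satisfy the Margin assumption. Suppose that*

1. *$|k*\eta*\nu-\nu|\lesssim t$ on $K$;*
2. *$\|k\|_\infty\lesssim Nt$;*
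3. *$\int_Ek^2*\eta\lesssim Nt^{2+\alpha}$ for all $E\subset\mathbb R^d$ with $|E|\le t^\alpha$.*

*Then $\mathbb E\,d_\Delta(\hat G_k,G_K^\star)\lesssim t^\alpha$ and $\mathbb E\,d_{f,g}(\hat G_k,G_K^\star)\lesssim t^{1+\alpha}$.*

*Proof.* Let $\xi=\hat\nu_k-\mathbb E\hat\nu_k$. Its variance is at most $V=N^{-1}k^2*\eta*(f+g)$. Condition 3 is invariant under translations of $E$. Hence there is $C_1$ such that $\int_EV\le C_1t^{2+\alpha}$ whenever $|E|\le t^\alpha$.

It follows that $T=\{V>C_1t^2\}$ has measure at most $t^\alpha$, since otherwise a subset of measure exactly $t^\alpha$ would violate this bound. In particular, $\int_TV\le C_1t^{2+\alpha}$.

Choose a constant $C_2\ge2$ such that the bias in condition 1 is at most $C_2t/2$. By the Margin assumption, the points where $|\nu|\le C_2t$ contribute $O(t^\alpha)$ to $d_\Delta$ and $O(t^{1+\alpha})$ to $d_{f,g}$. At any other misclassified point, $|\xi|\ge|\nu|/2$.

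Such points in $T$ contribute at most $t^\alpha$ to $d_\Delta$. Their expected contribution to $d_{f,g}$ is at most
$$2\int_T\mathbb E|\xi|\le2\Big(|T|\int_TV\Big)^{1/2}\lesssim t^{1+\alpha}.$$

For $x\notin T$, condition 2 and Bernstein's inequality give $\mathbb P(|\xi(x)|\ge yt)\le2e^{-cy}$ for $y\ge1$. So the part of $K\setminus T$ where $2^jC_2t<|\nu|\le2^{j+1}C_2t$ contributes at most $C(2^jt)^\alpha e^{-c2^j}$ and $C(2^jt)^{1+\alpha}e^{-c2^j}$ to the two risks. Summing over $j\ge0$ ends the proof. $\square$

#### 5.2.2. Conclusion of the proof

Take $k=k_\lambda$ and $t=\lambda^\gamma$. All the moments of positive order of $\mathcal K$ vanish, so $\|\mathcal K_\lambda*\nu-\nu\|_\infty\lesssim\lambda^\gamma$. This is condition 1.

Fourier inversion and Plancherel's identity give
$$\|k_\lambda\|_\infty\lesssim\lambda^{-d-\bar\beta},\qquad\|k_\lambda\|_2^2\lesssim\lambda^{-d-2\bar\beta}.$$
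Uniformly in $\lambda\le1$, the density $\eta_\lambda$ gives mass at least $c$ to some unit cube, so $H(\lambda)\ge c$. Therefore $Nt\gtrsim\lambda^{-\gamma-d-2\bar\beta}$, and condition 2 holds.

Since $k_\lambda=k_\lambda*\mathcal K_{\lambda/2}$, the Cauchy–Schwarz inequality gives $k_\lambda^2\le\|\mathcal K\|_1\,k_\lambda^2*|\mathcal K_{\lambda/2}|$. The function $|\mathcal K_{\lambda/2}|$ is bounded by a combination of translates of the density of $\lambda U$, with summable coefficients independent of $\lambda$. Hence $k_\lambda^2*\eta\le F*\eta_\lambda$ for some $F\ge0$ with $\int F\lesssim\lambda^{-d-2\bar\beta}$. For $|E|\le t^\alpha$, we obtain
$$\int_Ek_\lambda^2*\eta\lesssim\lambda^{-d-2\bar\beta}\,t^\alpha H(\lambda)\lesssim Nt^{2+\alpha}.$$
This is condition 3, and Lemma 5.2 applies. $\square$

### 5.3. Proof of Corollary 1

It suffices to show that $H(\lambda)\lesssim\lambda^{-\Theta}\Lambda^\ell$ for small $\lambda$. The density $\eta_\lambda$ is a product of one-dimensional probability densities $\eta_{i,\lambda}$. They are bounded if $\theta_i=0$, and bounded by $1/\lambda$ if $\theta_i=1$. Otherwise, Lemma A.1 gives
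$$\eta_{i,\lambda}(x)\lesssim1+(|x|+\lambda)^{-\theta_i}. \tag{5.9}$$
Consequently, for fixed $\vartheta\in[0,1]$,
$$\|\eta_{i,\lambda}\|_{1/\vartheta}\lesssim\begin{cases}\Lambda^\vartheta&\text{if }0<\theta_i=\vartheta<1,\\ \lambda^{-(\theta_i-\vartheta)_+}&\text{otherwise.}\end{cases}$$
By Hölder's inequality, $H(\lambda)\le\lambda^{-\alpha\gamma\vartheta}\prod_i\|\eta_{i,\lambda}\|_{1/\vartheta}$. This yields $H(\lambda)\lesssim\lambda^{-\Theta}$ in the following cases:

- $a=0$, with $\vartheta=1$;
- $a=d$, with $\vartheta=0$;
- $0<a<d$ and $\theta_*\in\{0,1\}$, with $\vartheta=\theta_*$;
- $a=d_++d_0<d$, with any $\vartheta\in(\theta_{a+1},\theta_*)$.

In the remaining case, take $\vartheta=\theta_*\in(0,1)$ and a coordinate $j$ with $\theta_j=\vartheta$. By (5.9), $\int_S\eta_{j,\lambda}\lesssim|S|^{1-\vartheta}$ for all measurable $S\subset\mathbb R$. Integrating first in $x_j$ and then using Hölder's inequality in the other variables, we get
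$$\int_E\eta_\lambda\lesssim|E|^{1-\vartheta}\prod_{i\ne j}\|\eta_{i,\lambda}\|_{1/\vartheta}.$$
Exactly $d_0-1$ factors are logarithmic, and $a\vartheta+\sum_i(\theta_i-\vartheta)_+=\Theta$. Hence $H(\lambda)\lesssim\lambda^{-\Theta}\Lambda^{(d_0-1)\theta_*}$. $\square$

### 5.4. Proof of Theorem 3

Let $\sigma$ be the law of the noise, and let $\lambda=N^{-1/D_{\rm sph}}$, so that
$$N\lambda^{2\gamma}=\lambda^{1-2d-a/d}. \tag{5.10}$$
Every ball of radius $\rho$ has $\sigma$-measure $O(\rho^{d-1})$.

#### 5.4.1. Lower bound

Let $r=\lambda^{a/d}$ and $J=\lambda\mathbb Z^d\cap[-r/2,r/2]^d$. This set is thin, since $\max(r,\rho)^d\le\rho^a$ for $\lambda\le\rho\le1$. It satisfies $\lambda^d\#J\gtrsim\lambda^a$, and it equals $\{0\}$ if $a=d$. Let $q$ be uniform on the centred ball of radius $2\sqrt d\,r$.

Let $x\in J$. A point $z$ in the support of $\psi_x*\sigma$ is within distance $\sqrt d\,r$ of the sphere. Hence $q*\sigma(z)\gtrsim r^{-d}r^{d-1}=1/r$. Also $\|\psi_x*\sigma\|_\infty\lesssim\lambda^{d-1}$ and $\|\psi_x*\sigma\|_1\lesssim\lambda^d$. The integral in (5.4) is therefore $O(r\lambda^{2d-1})$. By (5.10), Lemma 5.1 gives the lower bounds.

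#### 5.4.2. Upper bound

We invert the noise locally by filtered back-projection, using the iterated spherical means of John [6]. In polar coordinates, one finds that $\sigma*\sigma$ has density
$$c\,\|x\|^{-1}(4R^2-\|x\|^2)^{(d-3)/2}\,\mathbf 1_{\{\|x\|<2R\}} .$$
This function is in weak $L^d$; for $d=2$, so is its singularity at $\|x\|=2R$. Hence
$$\int_E\sigma*\sigma\lesssim|E|^{1-1/d}. \tag{5.11}$$

Put $R_0=3\sqrt d$, so that $R_0+1<2R$. Multiply $\sigma*\sigma$ by a smooth cutoff equal to $1$ on $\{\|x\|\le R_0+1\}$ and compactly supported in $\{\|x\|<2R\}$. Call the result $S$. It is the product of $\|x\|^{-1}$ and a test function which is positive at $0$. So $\mathcal F[S](t)\sim c\|t\|^{1-d}$ at infinity, and its derivatives of order $j$ are $O(\|t\|^{1-d-j})$.

We now take the usual elliptic parametrix. Cut off $1/\mathcal F[S]$ smoothly at low frequencies and take the inverse Fourier transform. The resulting distribution is smooth and rapidly decreasing away from $0$. Truncate it smoothly to the ball of radius $1/2$. This gives a real distribution $b$ whose Fourier transform is a symbol of order $d-1$, and
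$$b*S=\delta_0+e,\qquad e\in C_c^\infty .$$

To remove $e$, we use a theorem of Ehrenpreis [3]. Convolution with a compactly supported distribution $\mu$ maps $C^\infty(\mathbb R^d)$ onto itself if there is $C$ such that, for all $t\in\mathbb R^d$,
$$\sup\{|\mathcal F[\mu](s)|:s\in\mathbb R^d,\ \|s-t\|\le C\log(2+\|t\|)\}\ge(C+\|t\|)^{-C}.$$
The measure $\sigma$ satisfies this condition, by the asymptotics of Bessel functions. So $\zeta*\sigma=e$ for some real smooth $\zeta$. After truncating $\zeta$ outside a large ball, we have $\zeta\in C_c^\infty$ and
$$(b*\sigma-\zeta)*\sigma=\delta_0\quad\text{on }\{\|x\|<R_0+1/2\}.$$

Let $\mathcal L$ be a smooth function supported in the unit ball, with integral $1$ and vanishing moments of orders $1,\dots,\lfloor\gamma\rfloor$. Put
$$\mathcal L_\lambda=\lambda^{-d}\mathcal L(\cdot/\lambda),\qquad b_\lambda=b*\mathcal L_\lambda,\qquad k=b_\lambda*\sigma-\zeta*\mathcal L_\lambda .$$
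For $\lambda<1/2$, we have $k*\sigma=\mathcal L_\lambda$ on $3K$. As $\nu$ is supported in $2K$, it follows that $k*\sigma*\nu=\mathcal L_\lambda*\nu$ on $K$. So condition 1 of Lemma 5.2 holds with $t=\lambda^\gamma$.

By integration by parts, the dyadic part of $b_\lambda$ at frequencies of order $T\ge1$ is bounded by $CT^{2d-1}(1+\lambda T)^{-2d}(1+T\|x\|)^{-2d}$. Summing over $T$ gives $|b_\lambda(x)|\lesssim(\lambda+\|x\|)^{1-2d}$. Therefore
$$\|b_\lambda\|_1\lesssim\lambda^{1-d},\qquad \big\||b_\lambda|*\sigma\big\|_\infty\lesssim\sum_{j\ge0}(2^j\lambda)^{1-2d}(2^j\lambda)^{d-1}\lesssim\lambda^{-d}.$$
Thus $\|k\|_\infty\lesssim\lambda^{-d}$, which gives condition 2. We also get $k^2\lesssim\lambda^{-d}|b_\lambda|*\sigma+1$. For $|E|\le\lambda^{\alpha\gamma}$, these two bounds and (5.11) yield
$$\int_Ek^2*\sigma\lesssim\min\big\{\lambda^{1-2d}|E|^{1-1/d},\ \lambda^{-2d}|E|\big\}\le\lambda^{\alpha\gamma}\lambda^{1-2d-a/d}.$$
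By (5.10), this is condition 3. $\square$

### 5.5. Proof of Theorem 4

Here $a=\alpha\gamma$. Choose $s\in(2\beta+a,1-a)$. We use a theorem of Kahane [7, Chapter 17]. If a probability measure on $[0,1]$ gives mass $O(|I|^{s/2})$ to every interval $I$, then its image $\mu$ under a Brownian path satisfies, almost surely,
$$|\mathcal F[\mu](t)|=O(|t|^{-s/2+\delta})\quad\text{for every }\delta>0 .$$
Apply it to the natural measure on a self-similar Cantor set of dimension $s/2$. Brownian paths are Hölder of every order less than $1/2$, so the support of $\mu$ has upper box dimension at most $s$. Fix such a measure $\mu$, rescaled to be supported in $[-\frac14,\frac14]$.

Let $\Gamma$ be the Gamma law of shape $\beta$, and let $\eta=(1-p)\Gamma+p\mu$. Since $s/2>\beta$, the required two-sided bound on $\mathcal F[\eta]$ holds for small $p>0$. As $\mu$ has compact support, $\mathcal F[\mu]'$ is the convolution of $\mathcal F[\mu]$ with a Schwartz function. This gives the bound on the derivative.

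Take $\lambda=N^{-1/(2\gamma+1+a+2\beta)}$. The upper bound follows from Theorem 2 and $H(\lambda)\le\lambda^{-a}$.

For the lower bound, fix $0<\delta<1-s-a$ and define $r\ge\lambda$ by $r^{1-s-\delta}=\lambda^a$. Partition $\mathbb R$ into intervals $I$ of length $r$. For small $\lambda$, at most $r^{-s-\delta}$ of them meet the support of $\mu$. Call $I$ *heavy* if $\mu(I)\ge r^{s+\delta}/2$. The heavy intervals carry mass at least $1/2$. Comparison with the Fejér kernel gives
$$\sum_I\mu(I)^2\lesssim r\int_{|t|\le1/r}|\mathcal F[\mu](t)|^2dt\lesssim r^{s-\delta}.$$
By the Cauchy–Schwarz inequality, there are at least $cr^{-s+\delta}$ heavy intervals. Let $J$ be the set of the points of $\lambda\mathbb Z$ which they contain. Then
$$\lambda\,\#J\gtrsim r^{1-s+\delta}\ge\lambda^{a+2\delta}.$$

The set $J$ is thin, with $C_0$ independent of $\delta$. Indeed, for $\lambda\le\rho\le r$, its $\rho$-neighbourhood has measure at most $3r^{1-s-\delta}\le3\rho^a$. For $\rho\ge r$, this neighbourhood lies within distance $2\rho$ of the support of $\mu$, whose upper box dimension is less than $1-a$.

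Let $q=(\pi_r+\pi_1)/2$. For $x\in J$, the heavy interval containing $x$ gives
$$q*\eta(z)\gtrsim\lambda^{-a}\big(1+(z-x)^2/\lambda^2\big)^{-1}.$$
Also $q*\eta\ge c$ on $[-1,1]$, which contains the support of $\psi_x*\mu$. Since $|\mathcal F[\mu](t)|\lesssim(1+|t|)^{-\beta-a/2}$, (5.1) gives $\|\psi_x*\mu\|_2^2\lesssim\lambda^{1+2\beta+a}$. Applying (5.6) to $\Gamma$, we obtain
$$\int\frac{(\psi_x*\eta)^2}{q*\eta}\lesssim\lambda^a\lambda^{1+2\beta}+\|\psi_x*\mu\|_2^2\lesssim\frac1{N\lambda^{2\gamma}} .$$
Lemma 5.1, in case (R1), gives $\mathcal R_{f,g}\gtrsim\lambda^{\gamma(1+\alpha)+2\delta}$. Since $\delta$ can be taken arbitrarily small, the theorem follows. $\square$

## Appendix

We consider one coordinate satisfying the Noise assumption, and drop the index $i$.

**Lemma A.1.** *Suppose that the coordinate is of type (S). If $\beta=0$, then $\eta(\{0\})>0$. If $0<\beta<1$, then $\eta$ has a density bounded by $C(1+|x|^{\beta-1})$, and $\eta([-r,r])\simeq r^\beta$ for $0<r\le1$.*

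*Proof.* Let $0<\beta<1$ and decompose $\phi$ with a smooth dyadic partition of unity. The low-frequency part has a bounded inverse transform. For the part at frequencies of order $T$, direct estimation and one integration by parts bound the inverse transform by
$$C\min(T^{1-\beta},T^{-\beta}/|x|).$$
The sum over dyadic $T\ge1$ is at most $C|x|^{\beta-1}$. Dominated convergence gives the bound on the density, and hence $\eta([-r,r])\lesssim r^\beta$.

Now let $0\le\beta<1$, and let $\Phi(x)=\int(1-|y|)_+e^{ixy}dy$. Then $0\le\Phi(x)\le\min(1,4/x^2)$. For $r\le1$ and $T=A_1/r$ with $A_1\ge2$,
$$\mathbb E\,\Phi(\varepsilon/r)\ge\Big|\int(1-|y|)_+\,\phi(T+y/r)\,dy\Big|\ge(c-C/A_1)\,T^{-\beta}.$$
Fixing $A_1$ large, we get $\mathbb E\,\Phi(\varepsilon/r)\ge cr^\beta$. If $\beta=0$, letting $r\to0$ gives the atom. If $\beta>0$, the density bound shows that the event $\{|\varepsilon|>A_2r\}$ contributes at most $Cr^\beta/A_2$ to this expectation, for $A_2\ge1$. So $\eta([-A_2r,A_2r])\gtrsim r^\beta$ for a large fixed $A_2$, which proves the lower bound. $\square$

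**Lemma A.2.** *Put $s=\lambda$ for type (S) and $s=1$ for type (B). For every $r\in[\lambda,1]$, there are a probability density $q$ and a set $J(r)\subset\lambda\mathbb Z\cap[-r/2,r/2]$ with $\#J(r)\gtrsim r/\lambda$ such that*
$$q*\eta(z)\gtrsim\frac{r^{-\theta}}{1+(z-x)^2/s^2},\qquad x\in J(r),\ z\in\mathbb R. \tag{A.1}$$
*If $0<\theta<1$, then $q$ does not depend on $r$. In that case, for any large enough constant $A$, one can arrange that $J(r)\subset\{|x|\ge r/(2A)\}$ whenever $r\ge4A\lambda$.*

*Proof.* If $\theta\in\{0,1\}$, let $J(r)$ contain all the grid points of $[-r/2,r/2]$. For $\theta=0$, take $q=\pi_1$ and use the fact that $\eta$ gives positive mass to a bounded interval. For $\theta=1$, take $q=\pi_r$ and use the atom at $0$.

Let $0<\theta<1$ and take $q=\pi_\lambda$. With $I_x=[x-\lambda/2,x+\lambda/2]$, we have
$$q*\eta(z)\gtrsim\frac{\eta(I_x)/\lambda}{1+(z-x)^2/\lambda^2}.$$
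It is thus enough to find sufficiently many grid points with $\eta(I_x)\gtrsim\lambda r^{\beta-1}$.

By Lemma A.1, for large $A$ the set $\{r/A\le|y|\le r/4\}$ has mass at least $cr^\beta$. Suppose that $r\ge4A\lambda$. This set meets at most $2r/\lambda$ cells $I_x$. Each of them has $r/(2A)\le|x|\le r/2$ and mass at most $C\lambda r^{\beta-1}$. The cells of mass less than $c\lambda r^{\beta-1}/4$ carry at most $cr^\beta/2$ in total. So there are at least $cr/(2C\lambda)$ other cells, and we take their centres as $J(r)$.

If $r<4A\lambda$, take $J(r)=\{0\}$ and use $\eta(I_0)\gtrsim\lambda^\beta\ge\lambda r^{\beta-1}$. $\square$
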